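# Exponential Family PCA with Mixed Data: Consistency and Rates in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential family PCA assumes that the natural parameters of the rows of a data table lie in an unknown subspace of dimension $r$. When the number of columns is fixed and the latent distribution is unknown, the usual likelihood estimator of this subspace is inconsistent. Srebro and Jaakkola (2003) left open whether a consistent estimator exists. We answer this question for tables with $g$ Gaussian columns, $p$ Poisson columns and any number of binary columns, with bounded natural parameters. For almost every subspace there are four regimes. If $g+p<r$, no estimator is consistent. If $g<r=g+p$, the optimal rate is $\exp\{-\Theta(\log n/\log\log n)\}$. If $g<r<g+p$, it is $n^{-1/2+o(1)}$ but not $n^{-1/2}$. If $g\ge r$, it is $n^{-1/2}$. One minimum distance estimator attains all these rates. For Poisson PCA we also determine the loss relative to $n^{-1/2}$: it is $\exp\{(\log n)^{r/(2p-r)+o(1)}\}$ if the subspace contains a positive vector, and $\exp\{(\log n)^{o(1)}\}$ otherwise. These nearly parametric rates rest on Diophantine properties of the subspace, and no polynomial rate holds uniformly on any open set of subspaces.

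## 1. Introduction

Low-rank models are routinely fitted to tables of word counts, species abundances, test responses and medical records. For such data, the low-rank constraint is usually placed on log-intensities and log-odds. This leads to exponential family PCA (Collins et al., 2001) and its versions for columns of mixed types (Udell et al., 2016). The quantity that is interpreted, or reused on new rows, is the subspace containing the natural parameters.

**Motivations.** Many tables have a large number $n$ of rows and a fixed number $m$ of columns. Every row brings its own unknown coordinates, so the number of parameters grows with $n$. Guarantees for likelihood methods control the mean squared error by a quantity of order at least $r(n+m)/(nm)$ (Lafond, 2015; Chen et al., 2020). This does not vanish when $m$ is fixed.

Srebro and Jaakkola (2003) formulated the problem semiparametrically, with the distribution of the latent vectors as a nuisance. They showed that maximum likelihood low-rank approximation can be inconsistent, and gave consistent estimators when the conditional *means* lie in a subspace. They left open the corresponding problem for the *natural parameters*. For mixed data there is a further question: can columns of one type make the loadings of another type learnable?

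**Main contributions and related literature.** We obtain the following rates for almost every subspace. They do not depend on the number of binary columns, except through constants.

| Gaussian and Poisson columns | Optimal rate |
|---|---|
| $g+p<r$ | no consistent estimator |
| $g<r=g+p$ | $\exp\{-\Theta(\log n/\log\log n)\}$ |
| $g<r<g+p$ | $n^{-1/2+o(1)}$, and $n^{-1/2}$ is impossible |
| $g\ge r$ | $n^{-1/2}$ |

Thus $r$ count columns make all binary loadings learnable, although more slowly than any power of $n$. One more count column gives an almost parametric rate. Without Gaussian columns, we find the exact exponent of the remaining subpolynomial factor.

The first and last rows build on known phenomena. Cui and Xu (2026) show, for logistic and related latent variable models, that small changes of the parameters can be offset by the latent distribution. We make such a perturbation conditionally on the non-binary natural parameters. With $r$ Gaussian columns, the model is a generalized linear model with Gaussian measurement error, for which Stefanski and Carroll (1987) constructed unbiased scores. Our main contributions are the two middle rows, the exact exponent for count data, and the failure of uniform polynomial rates.

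Sajama and Orlitsky (2004) proposed fitting the latent distribution nonparametrically. Without binary columns, consistency alone can be derived from the identifiability of product mixtures (Teicher, 1967) by the method of Kiefer and Wolfowitz (1956). This gives no rate. Kenney et al. (2021) correct log-scale PCA for Poisson noise by series approximations, and an approximation of this kind gives our slowest rate. To our knowledge, no polynomial rate was known for Poisson PCA with fixed $m$ and an unrestricted latent distribution. The guarantees for recent high-order corrections of incidental parameter bias let the number of observations per row grow (Dhaene and Weidner, 2023; Bonhomme et al., 2024; Beyhum et al., 2026).

We use several classical tools: minimum distance estimation (Wolfowitz, 1957), moduli of continuity (Donoho and Liu, 1991), moment matching (Wu and Yang, 2016), and the completeness argument for mixture tangent spaces (Lindsay, 1983). Our sampling argument adapts Beurling's use of Bernstein's inequality to a projected lattice. Matei and Meyer (2010) study sampling on related sets. Johnstone and Raimondo (2004) found Diophantine effects on statistical rates in a different problem, boxcar deconvolution.

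**Organization of the paper.** Section 1.1 fixes notation and Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds. Section 5 sharpens both for count data. The appendices contain the proofs.

### 1.1. Preliminaries

**Notation.** We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, $e_j$ for coordinate vectors, $\mathbb N=\{0,1,\dots\}$ and $\operatorname{sinc}x=\sin x/x$. The distance $\operatorname{dist}(V,V')$ is the operator norm of the difference of the orthogonal projectors onto $V$ and $V'$. Positive constants $c,C$ may depend on the fixed model and on fixed exponents, but never on $n$ or on the accuracy $\delta$ used below.

**Definition 1.** For probability measures on $\mathbb R^m$, let $d_H(P,P')$ be the $L^2$ distance between the square roots of their densities. Let $d_\square(P,P')=\sup_S|P(S)-P'(S)|$, where $S$ ranges over products of intervals.

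We have $d_\square\le d_H$. The empirical measure $P_n$ of $n$ draws from $P$ satisfies $\mathbb E\,d_\square(P_n,P)\le Cn^{-1/2}$, with $C$ depending only on $m$, because boxes form a VC class (Devroye and Lugosi, 2001).

**Definition 2.** A set $I$ of $r$ coordinates is an *anchor set* for an $r$-dimensional subspace $V\subset\mathbb R^m$ if $\theta\mapsto\theta_I$ is injective on $V$. Then $V=\{Az:z\in\mathbb R^r\}$ for a unique matrix $A$ with $A_I$ equal to the identity. We denote its rows by $a_j$ and the complement of $I$ by $J$.

The entries of $A_J$ form a smooth chart. In particular, $\operatorname{dist}(V,V')$ is locally comparable to $\max_j|a_j-a'_j|$. "Almost every $V$" refers to Lebesgue measure in these charts. For almost every $V$, every set of $r$ coordinates is an anchor set.

## 2. Exponential family PCA with mixed columns

The columns are divided into sets $\mathcal G,\mathcal P,\mathcal B$ of sizes $g,p,b$, listed in this order. We fix $m=g+p+b$ and $1\le r<m$. Given $\theta\in\mathbb R^m$, a row $Y$ has independent entries, distributed as

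- $\mathcal N(\theta_j,1)$ for $j\in\mathcal G$;
- Poisson with mean $e^{\theta_j}$ for $j\in\mathcal P$;
- Bernoulli with log-odds $\theta_j$ for $j\in\mathcal B$.

Thus $Y$ takes values in $\mathcal Y=\mathbb R^g\times\mathbb N^p\times\{0,1\}^b$ and has density $\exp\{\langle y,\theta\rangle-\sum_jG_j(\theta_j)\}$ with respect to a product measure $h$. In the three cases, $G_j(s)$ equals $s^2/2$, $e^s$ and $\log(1+e^s)$. The corresponding factors of $h$ are the standard normal law, the weights $1/y_j!$, and counting measure. Note that $\int e^{C|y|_1}dh<\infty$ for every $C$.

We observe $n$ independent rows, each with its own unobserved $\theta\sim\pi$.

**Assumption 1.** The measure $\pi$ is supported on $V\cap[-\gamma,\gamma]^m$, where $V$ has dimension $r$ and $\gamma$ is known.

Let $\Omega$ be the set of all such pairs $\omega=(V,\pi)$, and let $P_\omega$ be the law of a row. The next condition is necessary for $V$ to be determined by $\pi$.

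**Assumption 2.** The support of $\pi$ spans $V$.

A constant estimator is perfect at one parameter. To exclude such superefficiency, we use the local risk
$$
\mathcal R_n(\widehat V;\omega)=\sup_{\omega'=(V',\pi')\in\Omega:\ d_H(P_{\omega'},P_\omega)\le n^{-1/2}}\mathbb E_{\omega'}\operatorname{dist}(\widehat V,V'),
\qquad
\mathcal R_n^*(\omega)=\inf_{\widehat V}\mathcal R_n(\widehat V;\omega).
$$
An upper bound on $\mathcal R_n$ also bounds the ordinary risk at $\omega$. A lower bound on $\mathcal R_n^*$ applies even to estimators that know $\omega$.

## 3. Upper bounds

### 3.1. Estimation procedure

Choose $\widehat\omega=(\widehat V,\widehat\pi)\in\Omega$ measurably so that
$$
d_\square(P_{\widehat\omega},P_n)\le\inf_{\omega'\in\Omega}d_\square(P_{\omega'},P_n)+n^{-1/2}.\tag{1}
$$
From now on, $\widehat V$ denotes this estimator. Its error is controlled by the modulus
$$
\mathfrak m_\omega(\delta)=\sup\{\operatorname{dist}(V,V'):\ \omega'\in\Omega,\ d_\square(P_{\omega'},P_\omega)\le\delta\}.
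$$
The next two lemmas bound this modulus. In both, Assumptions 1 and 2 hold, $\delta$ is small enough, and $\ell=\log(1/\delta)$.

**Lemma 1.** *If $V$ has an anchor set in $\mathcal G\cup\mathcal P$, then $\mathfrak m_\omega(\delta)\le e^{-c\ell/\log\ell}$. If it has an anchor set in $\mathcal G$, then $\mathfrak m_\omega(\delta)\le C\delta$.*

When $g<r<g+p$, define
$$
\alpha=\frac{r-g}{2p-\min(p,r)}\in(0,1),\qquad \rho=\frac12\Big(\frac1\alpha-1\Big).\tag{2}
$$

**Lemma 2.** *Let $g<r<g+p$. For almost every $V$, every $\pi$ and every $\beta>\alpha$, we have $\mathfrak m_\omega(\delta)\le\delta e^{\ell^\beta}$.*

These lemmas are proved in Appendices A.1 and A.2. They give the following result.

**Theorem 1.** *Under Assumptions 1 and 2, the following bounds hold for all large $n$.*

1. *If $V$ has an anchor set in $\mathcal G\cup\mathcal P$, then $\mathcal R_n(\widehat V;\omega)\le\exp\{-c\log n/\log\log n\}$.*
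2. *If $g<r<g+p$, then for almost every $V$, every $\pi$ and every $\beta>\alpha$,*
$$\mathcal R_n(\widehat V;\omega)\le n^{-1/2}\exp\{(\log n)^\beta\}.$$
3. *If $V$ has an anchor set in $\mathcal G$, then $\mathcal R_n(\widehat V;\omega)\le Cn^{-1/2}$.*

**Remark 1.** No smoothness of $\pi$ is needed, and $\pi$ may be discrete. The law of a row reveals the Laplace transform of a reweighted latent distribution at the points $A^\top y$, $y\in\mathcal Y$. With exactly $r$ count columns and no Gaussian column, these points lie in finitely many shifted lattices. With more count columns they become dense in a cone. Part 2 uses the speed at which this happens to separate changes of $A$ from changes of $\pi$.

**Remark 2.** For fixed $m$, an estimator satisfying (1) can be found in time polynomial in $n$. Restrict $V$ and the support of $\pi$ to nets of mesh $cn^{-1/2}$. It suffices to test boxes whose endpoints are sample coordinates or $\pm\infty$. For each $V$, the minimization is then a linear program. The exponent of the running time grows with $m$.

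## 4. Lower bounds

The lower bounds hold even at well-behaved latent distributions.

**Assumption 3.** The set $I=\{1,\dots,r\}$ is an anchor set. Under $\pi$, the vector $z=\theta_I$ is supported on $Z=[-a,a]^r$ and has a density bounded above and away from zero there. Moreover, $AZ\subset(-\gamma,\gamma)^m$.

**Theorem 2.** *For almost every $V$ and every $\pi$ satisfying Assumption 3, the following statements hold.*

1. *If $g+p<r$, there is $\omega'\in\Omega$, also satisfying Assumption 3, with $V'\ne V$ and $P_{\omega'}=P_\omega$.*
2. *If $g<r=g+p$, then $\mathcal R_n^*(\omega)\ge\exp\{-C\log n/\log\log n\}$ for large $n$.*
3. *If $g<r<g+p$, then $\sqrt n\,\mathcal R_n^*(\omega)\to\infty$.*
4. *If $g\ge r$, then $\mathcal R_n^*(\omega)\ge cn^{-1/2}$ for large $n$.*

Theorems 1 and 2 establish the table in the introduction. In the third regime, the sample size at which the upper bound begins to hold depends on $V$. This dependence cannot be removed.

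**Theorem 3.** *Let $g<r<g+p$, and let $\mathcal U$ be a nonempty open set of subspaces. There is $\kappa>0$ such that, for every $s>0$ and all large $n$,*
$$
\inf_{\widetilde V}\ \sup_\omega\ \mathbb E_\omega\operatorname{dist}(\widetilde V,V)\ge n^{-s}.
$$
*The supremum is over $\omega\in\Omega$ for which $V\in\mathcal U$ and the $r$-th largest eigenvalue of $\int\theta\theta^\top d\pi$ is at least $\kappa$.*

## 5. Count data

In this section $g=0$ and $p>r$, so that $\alpha=r/(2p-r)$ and $\rho=(p-r)/r$. Binary columns are still allowed. We call $V$ *positive* if it contains a vector whose coordinates in $\mathcal P$ are all strictly positive. This means that some latent direction increases every Poisson intensity.

**Lemma 3.** *For almost every $V$ that is not positive, the conclusion of Lemma 2 holds for every $\beta>0$.*

**Lemma 4.** *For almost every positive $V$, every $\pi$ satisfying Assumption 3 and every $\beta\in(0,\alpha)$, we have $\mathcal R_n^*(\omega)\ge cn^{-1/2}\exp\{(\log n)^\beta\}$ for large $n$.*

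Combining these lemmas with the previous bounds gives the exact exponent.

**Theorem 4.** *Let $g=0$ and $p>r$. For almost every $V$ and every $\pi$ satisfying Assumption 3, both $\mathcal R_n^*(\omega)$ and $\mathcal R_n(\widehat V;\omega)$ equal*
$$
n^{-1/2}\exp\big\{(\log n)^{\alpha(V)+o(1)}\big\},\qquad
\alpha(V)=\begin{cases}\dfrac r{2p-r}&\text{if $V$ is positive},\\[2mm]0&\text{otherwise}.\end{cases}
$$

**Remark 3.** The smallest example has two counts with means $e^z$ and $e^{sz}$. For almost every $s>0$, the optimal rate for $s$ is $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$. For almost every $s<0$, the exponent $1/3$ becomes zero. On every interval of values of $s$, the minimax rate is slower than every power of $n$.

## 6. Conclusion

For Gaussian, Poisson and binary columns, a generic natural-parameter subspace can be estimated consistently under every latent distribution satisfying Assumptions 1 and 2 exactly when at least $r$ columns are non-binary. The parametric rate requires $r$ Gaussian columns, while any $r+1$ non-binary columns give it up to a subpolynomial factor. We determined the exponent of this factor when $g=0$. For $0<g<r$, we do not claim that the exponent in (2) is optimal. Unbounded natural parameters and other exponential families are not treated here.

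## Appendix A. Proofs

**Basic facts for the upper bounds.** In A.1–A.3, $I\subset\mathcal G\cup\mathcal P$ is an anchor set for $V$, and $\omega'\in\Omega$ satisfies $d_\square(P_{\omega'},P_\omega)\le\delta$. Define
$$
\nu(d\theta)=\exp\Big\{-\sum_{j\in\mathcal G}\theta_j^2/4-\sum_{j\notin\mathcal G}G_j(\theta_j)\Big\}\pi(d\theta),
$$
and define $\nu'$ in the same way. Both measures have mass at most one. For $x\in\mathbb R^m$, put $\psi(x)=\int e^{\langle x,\theta\rangle}d(\nu-\nu')$.

For $x\in\mathcal Y$, the function
$$
y\mapsto\prod_{j\in\mathcal G}e^{-(y_j-2x_j)^2/2}\prod_{j\notin\mathcal G}\mathbf 1\{y_j=x_j\}
$$
is an average of indicators of boxes. Its expectations under $P_\omega$ and $P_{\omega'}$ therefore differ by at most $\delta$. Given $\theta$, a Gaussian factor has expectation $2^{-1/2}e^{-(\theta_j-2x_j)^2/4}$. Hence
$$
|\psi(x)|\le 2^{g/2}\,\delta\,e^{|x_{\mathcal G}|^2}\prod_{j\in\mathcal P}x_j!,\qquad x\in\mathcal Y.\tag{A.1}
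$$

We next show that $V'\to V$ and $\nu'\to\nu$ weakly as $\delta\to0$. Since $\Omega$ is compact, it suffices to consider a limit point, for which $\psi=0$ on $\mathcal Y$. Put $\mathcal N=\mathcal G\cup\mathcal P$. By the Stone–Weierstrass theorem, for each $x_{\mathcal B}\in\{0,1\}^b$, the measures $e^{\langle x_{\mathcal B},\theta_{\mathcal B}\rangle}\nu$ and $e^{\langle x_{\mathcal B},\theta_{\mathcal B}\rangle}\nu'$ have the same $\theta_{\mathcal N}$-marginal.

Take $x_{\mathcal B}=0$. The support of this marginal spans the $r$-dimensional projection of $V$, which must then also be the projection of $V'$. Thus $I$ is an anchor set for $V'$, we have $a'_j=a_j$ for $j\in\mathcal N$, and $\nu=\nu'$ as measures in $z=\theta_I$. Taking $x_{\mathcal B}=e_j$ now gives $\langle a'_j-a_j,z\rangle=0$ for $\nu$-almost every $z$. Assumption 2 yields $a'_j=a_j$, as required.

For small $\delta$, we may therefore use the same anchor set for both subspaces and regard $\nu,\nu'$ as measures in $z\in[-\gamma,\gamma]^r$. Let $L,L'$ be their Laplace transforms, with $L(t)=\int e^{\langle t,z\rangle}d\nu$. Set
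$$
\Delta_j=a'_j-a_j,\qquad\varepsilon=\max_{j\in J}|\Delta_j|,\qquad f_0=L-L',\qquad f_j=-\langle\Delta_j,\nabla L'\rangle\quad(j\in J).
$$
We know that $\varepsilon\to0$. Each $f_j$ is the Laplace transform of a signed measure of total variation at most $C$. Write $t=A^\top x$ and $u=x_J$. Then $\psi(x)=L(t)-L'(t+\sum_ju_j\Delta_j)$, and Taylor's formula gives
$$
\Big|f_0(t)+\sum_{j\in J}u_jf_j(t)\Big|\le|\psi(x)|+C\varepsilon^2e^{\gamma|t|_1+C|u|_1},\qquad x\in\mathbb R^m.\tag{A.2}
$$

Finally, the smallest eigenvalue of $\int zz^\top d\nu'$ is bounded away from zero. The derivative of $-f_j$ at $t$ in the direction $\Delta_j/|\Delta_j|$ is consequently at least $c|\Delta_j|e^{-\gamma|t|_1}$. Integrating along a segment gives, for every $t^\circ$ and $0<s\le1$,
$$
s\,\varepsilon\le Ce^{\gamma|t^\circ|_1}\max_{j\in J}\sup_{|t-t^\circ|\le s}|f_j(t)|.\tag{A.3}
$$

### A.1. Proof of Lemma 1

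For $|t|\le1$ and $u\in\{0\}\cup\{e_j:j\in J\}$, define $x$ by $x_J=u$ and $x_I=t-A_J^\top u$. These vectors are bounded. If $|\psi(x)|\le\delta_1$ for all of them, then (A.2) and (A.3) give $\varepsilon\le C(\delta_1+\varepsilon^2)$. Since $\varepsilon\to0$, this implies $\varepsilon\le C\delta_1$.

If $I\subset\mathcal G$, these vectors belong to $\mathcal Y$, and (A.1) gives $\delta_1=C\delta$.

In general, for each Poisson anchor $j$, use the series
$$
e^{x_j\theta_j}=e^{\gamma x_j}\sum_{i\ge0}\binom{x_j}{i}(e^{\theta_j-\gamma}-1)^i.
$$
The binomial coefficients grow at most polynomially in $i$, and $|e^{\theta_j-\gamma}-1|\le1-e^{-2\gamma}$. Truncation at degree $D$ thus has error at most $Ce^{-cD}$. It produces a polynomial in $e^{\theta_j}$ whose absolute coefficients sum to at most $C^D$. By (A.1), we may take $\delta_1=Ce^{-cD}+\delta C^D(D!)^r$. Choosing $D=\lfloor\ell/(2r\log\ell)\rfloor$ proves the first assertion. ∎

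### A.2. Proof of Lemma 2

Let $k=\min(p,r)$, and let $I$ consist of $k$ Poisson and $r-k$ Gaussian columns. Split $t=(t_P,t_G)$ accordingly. It suffices to prove $\varepsilon\le\delta\exp(C\ell^\beta\log\ell)$ for each $\beta\in(\alpha,1)$. Set
$$
Q=\ell^\beta,\qquad H=Q^{\rho-\eta},\qquad R=C_1\sqrt Q,\qquad\lambda=2\log\ell,\qquad\sigma=4\sqrt{\lambda\ell},
$$
where $C_1$ is large. Since $\rho+1/2=1/(2\alpha)$, we can fix $\eta>0$ so small that
$$
\sigma/(HR)\to0.\tag{A.4}
$$
For $j\in J$, let $Q_j$ equal $Q$, $\sqrt Q$ or $1$ according as $j$ belongs to $\mathcal P$, $\mathcal G$ or $\mathcal B$.

*Step 1: band-limited approximation.* Fix $t_G\in[-1,1]^{r-k}$. All bounds below are uniform in this choice. For $s\in\mathbb R^k$, put $t(s)=(s_1^2,\dots,s_k^2,t_G)$ and
$$
F_0(s)=e^{-\lambda|s|^2}f_0(t(s)),\qquad F_j(s)=Q_je^{-\lambda|s|^2}f_j(t(s)).
$$
These are signed mixtures, of total variation at most $CQ$, of the functions
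$$
\prod_{l\le k}e^{-(\lambda-z_l)s_l^2}=\prod_{l\le k}\mathbb E\cos(\xi_ls_l),\qquad\xi_l\sim\mathcal N(0,2(\lambda-z_l)).
$$
We have $\mathbb P(|\xi_l|>\sigma)\le2e^{-\sigma^2/(8\lambda)}=2\delta^2$. Restricting each expectation to $|\xi_l|\le\sigma$ therefore gives functions $\widetilde F_j$ with $\|F_j-\widetilde F_j\|_\infty\le\delta$. They are even in each variable and have bandwidth $\sigma$, in the sense of Appendix C. Let $M=\max_j\|\widetilde F_j\|_\infty$.

*Step 2: information at sample points.* Suppose that $x\in\mathcal Y$, $A^\top x=t(s)$ and $|u_j|\le3Q_j$, where $u=x_J$. We claim that
$$
\Big|F_0(s)+\sum_{j\in J}\frac{u_j}{Q_j}F_j(s)\Big|\le\mathcal E:=(\delta+\varepsilon^2)e^{CQ\log\ell}.\tag{A.5}
$$
If $|s|^2>\ell$, this follows from $|F_j(s)|\le CQe^{-(\lambda-\gamma)\ell}$.

Otherwise, the Poisson coordinates of $x$ sum to at most $|s|^2+CQ\le\ell^2$. The product of their factorials is thus at most $e^{\lambda(|s|^2+CQ)}$. We also have $|x_{\mathcal G}|^2\le CQ$. Indeed, Gaussian anchors occur only when $J$ has no Poisson column, and in that case $|u|\le C\sqrt Q$. Now (A.1) and (A.2) give (A.5).

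Define $u^{(0)}_j=Q_j$ for non-binary $j$ and $u_j^{(0)}=0$ for binary $j$. For $i\in J$, put $u^{(i)}=u^{(0)}+Q_ie_i$. Given $s\in[R,\infty)^k$, apply Lemma B.1 with $\tau=(s_1^2,\dots,s_k^2)$ and $u^\circ=u^{(i)}$, for each $i\in\{0\}\cup J$. The resulting integer vector $v$ is nonnegative, since its coordinates are at least $R^2-1-CQ$. Take $x_J=u$, use $v$ for the Poisson anchors, and choose the Gaussian anchors so that $(A^\top x)_G=t_G$. Then $x\in\mathcal Y$.

Consequently, (A.5) holds at a point $s^{(i)}$ with
$$
|s^{(i)}-s|_\infty\le1/(HR).
$$
Its coefficient vector is within $c_0$, coordinatewise, of $(1,(u_j^{(i)}/Q_j)_j)$. The latter vectors are the rows of a fixed invertible matrix. We fix $c_0$ so small that the actual coefficient matrix also has a uniformly bounded inverse.

*Step 3: a local sampling inequality.* Let $K=\lceil2k\sigma R\rceil+1$. For $s^*\in[2R,\infty)^k$, define
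$$
W(s)=\prod_{l\le k}\operatorname{sinc}^K\big(e(s_l-s_l^*)/R\big),\qquad M^*=\max_j\|W\widetilde F_j\|_\infty.
$$
Each $W\widetilde F_j$ has bandwidth $\sigma+eK/R\le C\sigma$.

If $|s-s^*|_\infty\ge R$, then $|W\widetilde F_j(s)|\le e^{-K}M$. Otherwise $s\in[R,\infty)^k$. In that case, multiply the inequalities of Step 2 by $|W(s^{(i)})|\le1$ and replace $F_j$ by $\widetilde F_j$. Move each $s^{(i)}$ to $s$ using (C.1), and invert the coefficient matrix. This yields
$$
\max_j|W\widetilde F_j(s)|\le C\mathcal E+C\sigma M^*/(HR).
$$
By (A.4), either $M^*\le e^{-K}M$ or $M^*\le C\mathcal E$. Since $W(s^*)=1$ and the $\widetilde F_j$ are even,
$$
\max_j|\widetilde F_j(s)|\le C\mathcal E+e^{-K}M\qquad\text{whenever }\min_l|s_l|\ge2R.\tag{A.6}
$$

*Step 4: removal of $M$.* Applying (C.2) in each coordinate gives $M\le e^{2k\sigma R}(C\mathcal E+e^{-K}M)$. Our choice of $K$ then implies $e^{-K}M\le C\mathcal E$. By (A.6), $|F_j|\le C\mathcal E$ on $[2R,\infty)^k$.

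It follows that $|f_j|\le(\delta+\varepsilon^2)e^{CQ\log\ell}$ on the unit ball centered at the point with $t_P^\circ=(4R^2+1,\dots,4R^2+1)$ and $t_G^\circ=0$. Inequality (A.3) gives
$$
\varepsilon\le(\delta+\varepsilon^2)e^{CQ\log\ell}.\tag{A.7}
$$
By Lemma 1 and $\beta<1$, we have $\varepsilon e^{CQ\log\ell}\to0$. The quadratic term can therefore be absorbed on the left. ∎

### A.3. Proof of Lemma 3

Choose $I\subset\mathcal P$. There is a vector $w$ with $A^\top w=0$, $w_j\ge1$ on $\mathcal P$ and $w_j=0$ on $\mathcal B$. Otherwise, Stiemke's theorem of the alternative gives $z\ne0$ with $\langle a_j,z\rangle\ge0$ for all $j\in\mathcal P$. For generic $A$, fewer than $r$ of these products vanish, and the corresponding rows are independent. A small change of $z$ would make all the products positive, contrary to the hypothesis.

Fix $\beta\in(0,1)$ and set $Q=\ell^\beta$, $H=Q^{\rho/2}$, $\lambda=C_1\log\ell$ and $N=\lceil C_1\ell\rceil$. The large constant $C_1$ is chosen last. Define
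$$
W(t)=e^{-|t|^2/\ell}\prod_{l\le r}\prod_{i\le N}\operatorname{sinc}(e\lambda t_l/i).
$$
The inner product has bandwidth at most $e\lambda(1+\log N)$ and absolute value at most $\exp\{1-\min(\lambda|t_l|,N)\}$. Let $\mathcal F$ consist of the functions
$$
Wf_j\quad(j\in\{0\}\cup\mathcal B),\qquad QWf_j\ \text{ and }\ t_lWf_j\quad(j\in J\cap\mathcal P,\ l\le r).
$$

With $\xi\sim\mathcal N(0,(2/\ell)\mathrm{Id})$, we have
$$
e^{\langle t,z\rangle-|t|^2/\ell}=e^{\ell|z|^2/4}\,\mathbb E\,e^{\mathrm i\langle\xi,t-\ell z/2\rangle}.
$$
Differentiation in $z_l$ gives a similar representation with the extra factor $t_l$. These representations have two consequences. First, without the sinc factors, the members of $\mathcal F$ are bounded by $e^{C\ell}$, with $C$ independent of $C_1$. With those factors, they are therefore at most $\delta$ when $\lambda|t|_\infty\ge N$. Second, truncation at $|\xi|_\infty\le C$ shows that each member is uniformly within $\delta$ of a function of bandwidth $\sigma=C(\log\ell)^2$. Let $M=\max_{F\in\mathcal F}\|F\|_\infty$.

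Fix $t$ with $\lambda|t|_\infty<N$. Put $S(\tilde t)=Q+\sum_l\operatorname{sign}(t_l)\tilde t_l$ and $S=S(t)=Q+|t|_1$. Apply Lemma B.1 with $\tau=t$ and the targets
$$
C_2Sw_J,\qquad C_2Sw_J+Se_j\quad(j\in J\cap\mathcal P),\qquad C_2Sw_J+e_j\quad(j\in\mathcal B).
$$
Since $A_J^\top w_J=-w_I$, the anchor coordinates satisfy $v=C_2Sw_I+O(S)$, with an implied constant independent of $C_2$. For large $C_2$, each resulting $x=(v,u)$ belongs to $\mathcal Y$. It satisfies $|x|_1\le CS$ and $|\tilde t-t|_\infty\le1/H$, where $\tilde t=A^\top x$.

By (A.1), the right side of (A.2) is at most $(\delta+\varepsilon^2)e^{C_3S\log\ell}$, with $C_3$ independent of $C_1$. Also $|W(\tilde t)|\le e^{r+r\lambda-\lambda|t|_1}$. Taking $C_1\ge C_3$ gives
$$
\Big|W(\tilde t)\Big(f_0(\tilde t)+\sum_ju_jf_j(\tilde t)\Big)\Big|\le\mathcal E:=(\delta+\varepsilon^2)e^{CQ\log\ell}.
$$

Regard these as linear inequalities in $Wf_j$ for $j\in\{0\}\cup\mathcal B$ and in $S(\cdot)Wf_j$ for $j\in J\cap\mathcal P$. Their coefficient vectors are within $c_0+o(1)$ of $(1,C_2w_J)$ and $(1,C_2w_J+e_j)$. For small $c_0$, the coefficient matrix has a bounded inverse. Each of these functions is a signed sum of at most $r+1$ members of $\mathcal F$. At $t$, every member of $\mathcal F$ is bounded in absolute value by one of them.

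Moving $\tilde t$ to $t$ by (C.1), inverting the matrix and taking the supremum over $t$, we get $M\le C\mathcal E+C\sigma M/H$. Thus $M\le C\mathcal E$. Finally, $W\ge1/2$ on $\{|t|\le c/\lambda\}$. Inequality (A.3) gives (A.7) again, and we conclude as in A.2. ∎

### A.4. Proof of Theorem 1

Let the sample come from $\omega'$ with $d_H(P_{\omega'},P_\omega)\le n^{-1/2}$. Put $\delta_n=2d_\square(P_n,P_{\omega'})+2n^{-1/2}$. By (1), both $P_{\widehat\omega}$ and $P_{\omega'}$ are within $\delta_n$ of $P_\omega$ in $d_\square$. Hence
$$
\operatorname{dist}(\widehat V,V')\le2\mathfrak m_\omega(\delta_n),\qquad\mathbb E\delta_n\le Cn^{-1/2}.
$$
Part 1 follows from Lemma 1 and $\mathbb P(\delta_n>n^{-1/4})\le Cn^{-1/4}$. Since $\mathfrak m_\omega\le1$, the linear bound in Lemma 1 extends to all $\delta$, which proves part 3. Similarly, Lemma 2 gives $\mathfrak m_\omega(\delta)\le C\delta\exp\{(\log n)^{\beta'}\}$ for all $\delta\ge n^{-1/2}$ and any fixed $\beta'\in(\alpha,\beta)$. This proves part 2. ∎

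### A.5. Proof of Theorem 2

*A two-point construction.* Let $q$ be the density of $z$ multiplied by $\exp\{-\sum_jG_j(\langle a_j,z\rangle)\}$. It is bounded above and away from zero on $Z$. The density of $P_\omega$ with respect to $h$ is
$$
\Psi(y)=\int_Ze^{\langle A^\top y,z\rangle}q(z)\,dz\ge ce^{-\gamma|y|_1}.
$$
Let $A'$ be obtained by adding a small $\varepsilon>0$ to entry $(r+1,r)$ of $A$. For a function $\phi$ with $|\phi|\le q/2$, define
$$
\widetilde\Psi(y)=\int_Ze^{\langle A'^\top y,z\rangle}(q+\phi)(z)\,dz,\qquad\chi^2=\int\frac{(\widetilde\Psi-\Psi)^2}{\Psi}\,dh.
$$

After normalization, $\widetilde\Psi$ is the density of $P_{\omega'}$, where $\pi'$ is the law of $A'z$ and $z$ has density proportional to $(q+\phi)\exp\{\sum_jG_j(\langle a'_j,z\rangle)\}$. This parameter satisfies Assumption 3. We have $\|\widetilde\Psi^{1/2}-\Psi^{1/2}\|_{L^2(h)}\le\chi$, so $d_H(P_{\omega'},P_\omega)\le2\chi$. If $\chi\le1/(4\sqrt n)$, the two sample laws have total variation distance at most $1/2$. The two-point inequality then gives
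$$
\mathcal R_n^*(\omega)\ge\tfrac14\operatorname{dist}(V,V')\ge c\varepsilon.\tag{A.8}
$$

Both $\Psi$ and $\widetilde\Psi$ are at most $Ce^{\gamma|y|_1}$. The region where some count exceeds
$$
D_n=\lceil2\log n/\log\log n\rceil
$$
therefore contributes at most $C^{D_n}/D_n!=o(1/n)$ to $\chi^2$.

*Part 1.* All non-binary columns are anchors. Split $z=(z_{\mathcal N},\bar z)$, where $\bar z$ has dimension $r-g-p\ge1$. For almost every $A$, the $\bar z$-components of the $2^b$ vectors $A_{\mathcal B}^\top y_{\mathcal B}$ are distinct. The corresponding exponentials in $\bar z$ are linearly independent on the cube. Their Gram matrix has a uniformly bounded inverse when $A$ is replaced by a nearby $A'$.

For each $z_{\mathcal N}$, we can therefore choose $\phi(z_{\mathcal N},\cdot)$ in the span of the exponentials associated with $A'$ so that
$$
\int e^{\langle A_{\mathcal B}'^\top y_{\mathcal B},z\rangle}(q+\phi)\,d\bar z=\int e^{\langle A_{\mathcal B}^\top y_{\mathcal B},z\rangle}q\,d\bar z\qquad\text{for all }y_{\mathcal B}.
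$$
The solution is measurable and satisfies $\|\phi\|_\infty\le C\varepsilon$. Multiplying by $e^{\langle y_{\mathcal N},z_{\mathcal N}\rangle}$ and integrating gives $\widetilde\Psi=\Psi$. Any sufficiently small $\varepsilon$ proves the claim.

*Part 2.* Now $z=(z_G,z_P)$ and $J=\mathcal B$. For almost every $A$, the $2^b$ shifts $(A_{\mathcal B}^\top y_{\mathcal B})_P$ are distinct modulo one in each coordinate. For small $\varepsilon$, the nodes
$$
y_{\mathcal P}+(A_{\mathcal B}'^\top y_{\mathcal B})_P,\qquad y_{\mathcal P}\in\{0,\dots,D_n\}^p,
$$
are thus distinct and lie in a product of $c$-separated subsets of $[-CD_n,CD_n]$.

For each $z_G$, Lemma B.3 with $M=1$ gives $\phi(z_G,\cdot)$ such that
$$
\int e^{\langle A'^\top y,z\rangle}(q+\phi)\,dz_P=\int e^{\langle A^\top y,z\rangle}q\,dz_P
$$
whenever all counts are at most $D_n$. The common factor $e^{\langle y_{\mathcal G},z_G\rangle}$ cancels, so there is one condition per node. The prescribed values, and hence $\|\phi\|_\infty$, are at most $\varepsilon e^{CD_n}$. Take $\varepsilon=e^{-C'D_n}$ with $C'$ large. Then $|\phi|\le q/2$ and $\chi^2=o(1/n)$, and (A.8) applies.

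*Part 3.* All Gaussian columns are anchors, and column $r$ is a Poisson anchor. For almost every $A$, the numbers $1$ and $(a_{jr})_{j\in J}$ are rationally independent. Inspecting coordinate $r$ shows that $A^\top y$ determines $y_J$, and hence $y$. Thus $A^\top$ is injective on $\mathcal Y$.

We claim that the functions $\Psi(y)^{-1}\int_Ze^{\langle A^\top y,z\rangle}\phi_0(z)dz$, with $\phi_0$ bounded, are dense in $L^2(P_\omega)$. If $f$ is orthogonal to all of them, then $\int f(y)e^{\langle A^\top y,z\rangle}dh(y)$ vanishes on $Z$. By Cauchy–Schwarz and the exponential moments of $h$, this is an entire function of $z$, so it vanishes everywhere. The image of the finite signed measure $f\,dh$ under $A^\top$ therefore has zero Fourier transform. Injectivity gives $f=0$.

For any $\eta>0$, we can thus choose a bounded $\phi_0$ with
$$
\Big\|\Psi(y)^{-1}\int_Ze^{\langle A^\top y,z\rangle}\big(y_{r+1}z_rq(z)+\phi_0(z)\big)dz\Big\|_{L^2(P_\omega)}\le\eta.
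$$
With $\phi=\varepsilon\phi_0$, Taylor's formula gives $\chi\le\eta\varepsilon+C_\eta\varepsilon^2$. Take $\varepsilon=1/(8\eta\sqrt n)$ in (A.8). Then $\liminf\sqrt n\,\mathcal R_n^*(\omega)\ge c/\eta$, where $c$ does not depend on $\eta$.

*Part 4.* With $\phi=0$, we have $\chi\le C\varepsilon$. Take $\varepsilon=cn^{-1/2}$. ∎

### A.6. Proof of Theorem 3

Choose a subspace in $\mathcal U$ whose matrix $A_0$, with anchors $\{1,\dots,r\}$, has rational entries with common denominator $d_0$. Fix a cube $Z$ with $A_0Z\subset(-\gamma,\gamma)^m$ and an integer $M>2/s$. Obtain $A$ and $A'$ by adding $n^{-1/M}$ and $(1+\tau)n^{-1/M}$, respectively, to entry $(r+1,r)$ of $A_0$. Here $\tau=e^{-C'D_n}$. Use the construction of A.5, with $z$ uniform on $Z$ under $\omega$. Its constants are uniform near $A_0$.

Split $z=(z_G,z_P)$. For each $z_G$, use Lemma B.3 to impose
$$
\int z_r^ie^{\langle t,z_P\rangle}\phi\,dz_P=\big((1+\tau)^{-i}-1\big)\int z_r^ie^{\langle t,z_P\rangle}q\,dz_P
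$$
for $0\le i<M$ and all $t\in(d_0^{-1}\mathbb Z\cap[-CD_n,CD_n])^{r-g}$. Then $\|\phi\|_\infty\le\tau e^{CD_n}$, so $|\phi|\le q/2$ when $C'$ is large.

If all counts in $y$ are at most $D_n$, the vector $(A_0^\top y)_P$ lies in this grid. Expand $\Psi(y)$ and $\widetilde\Psi(y)$ in powers of $n^{-1/M}y_{r+1}z_r$. All terms of degree less than $M$ agree, so $|\widetilde\Psi(y)-\Psi(y)|\le Cn^{-1}e^{C|y|_1}$. Together with the tail estimate in A.5, this gives $\chi^2=o(1/n)$.

Every estimator therefore has risk at least $c\tau n^{-1/M}\ge n^{-2/M}$ at one of the two parameters. Both subspaces lie in $\mathcal U$ for large $n$. Both latent densities are bounded below on $Z$ by a constant independent of $n$ and $M$, which provides $\kappa$. ∎

### A.7. Proof of Lemma 4

Use the construction of A.5 with
$$
\ell=\log n,\qquad D=\lceil\ell^\beta\rceil,\qquad N=\lfloor\ell/\log\ell\rfloor,\qquad\varepsilon=n^{-1/2}e^D.
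$$
We will make $\widetilde\Psi=\Psi$ on $\{|y|_1\le D\}$ while keeping $|\widetilde\Psi-\Psi|\le\varepsilon e^{C|y|_1}$ elsewhere.

*Step 1: separation.* Let $u\in\mathbb Z^{p-r}\times\{-1,0,1\}^b$ be nonzero. Within a bounded set of matrices $A_J$, those for which $A_J^\top u$ is within $|u|^{-\rho-\eta}$ of $\mathbb Z^r$ have measure at most $C|u|^{-(p-r)-r\eta}$. This is summable in $u$, and exact integer relations have measure zero. By Borel–Cantelli, for almost every $A$ and every $\eta>0$, the points $A^\top y$ with $y\in\mathcal Y$ and $|y|_1\le D$ are $cD^{-\rho-\eta}$-separated. Since $\varepsilon D=n^{-1/2+o(1)}$, the same holds for the nodes $t_y=A'^\top y$.

Because $V$ is positive, there is a basis $\xi_1,\dots,\xi_r$ with $\langle a_j,\xi_l\rangle>0$ for all $j\in\mathcal P$. For a suitable constant $C_0$, the forms $w_l(t)=\langle\xi_l,t\rangle+C_0$ satisfy
$$
0\le w_l(A'^\top y)\le C(1+|y|_1)\qquad\text{for all }y\in\mathcal Y.\tag{A.9}
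$$
Define angles by $w_l=N(1-\cos\vartheta_l)/2$. At the nodes, $\vartheta_l\in[0,\pi/2]$. On their range, $|dw_l/d\vartheta_l|\le C\sqrt{ND}$. Two distinct nodes therefore differ in some angle by at least
$$
cD^{-\rho-\eta}/\sqrt{ND}\ge\ell^\zeta/N
$$
for some $\zeta>0$. Here we used $\beta(\rho+1/2)<1/2$ and chose $\eta$ small.

*Step 2: interpolating polynomials.* Fix an integer $k$ with $2k\zeta>m$. Put $M=\lfloor N/(2k)\rfloor$ and
$$
\mathcal K(\vartheta)=\Big(\frac{\sin((M+1/2)\vartheta)}{(2M+1)\sin(\vartheta/2)}\Big)^{2k},\qquad
T_y(t)=\prod_{l\le r}\big[\mathcal K(\vartheta_l(t)-\vartheta_l(t_y))+\mathcal K(\vartheta_l(t)+\vartheta_l(t_y))\big].
$$
Each bracket is an even trigonometric polynomial in $\vartheta_l(t)$ of degree at most $N$. It is therefore a polynomial in $w_l(t)$ of degree at most $N$, bounded by $2$ on $[0,N]$.

We have $T_y(t_y)\ge1$. Since $\mathcal K(\vartheta)\le C(N|\vartheta|)^{-2k}$ for $|\vartheta|\le\pi$, Step 1 gives $|T_y(t_{y'})|\le C\ell^{-2k\zeta}$ at every other node. There are at most $\ell^m$ nodes. The interpolation matrix is thus diagonally dominant, and its inverse has maximum absolute row sum at most $2$ for large $n$.

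By (C.3), each bracket is at most $2(3+4|w_l|/N)^N$ in modulus for complex $w_l$. For real $w_l\ge0$, considering $w_l\le N$ and $w_l>N$ separately gives the bound $2e^{7w_l}$. Using (A.9), we obtain
$$
|T_y(A'^\top y')|\le Ce^{C|y'|_1}\quad(y'\in\mathcal Y),\qquad\sup_{t\in\mathbb C^r,\ |t|_\infty\le rN}|T_y(t)|\le C^N.\tag{A.10}
$$

*Step 3: the perturbation.* Let $\Phi$ be given by Lemma B.2 for degree $rN$. Choose $T=\sum_yc_yT_y$ so that
$$
T(t_y)\Phi(t_y)=\Psi(y)-\int_Ze^{\langle t_y,z\rangle}q(z)\,dz,\qquad|y|_1\le D.
$$
The right side is at most $\varepsilon e^{CD}$ in absolute value. Since $\Phi\ge1$, we have $\sum_y|c_y|\le\varepsilon e^{CD}$. Lemma B.2 and (A.10) give a function $\phi$ with Laplace transform $T\Phi$ and $\|\phi\|_\infty\le\varepsilon e^{CD}C^N\to0$.

By construction, $\widetilde\Psi(y)=\Psi(y)$ for $|y|_1\le D$. For $|y|_1>D$, (A.10) and the upper bound on $\Phi$ give $|\widetilde\Psi(y)-\Psi(y)|\le\varepsilon e^{C|y|_1}$. Consequently,
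$$
\chi^2\le\varepsilon^2\sum_{s>D}\frac{C^s}{s!}\le\varepsilon^2e^{-3D}=o(1/n).
$$
The lemma follows from (A.8). ∎

### A.8. Proof of Theorem 4

For positive $V$, combine part 2 of Theorem 1 with Lemma 4. Otherwise, insert Lemma 3 into the argument of A.4. This bounds $\sqrt n\,\mathcal R_n(\widehat V;\omega)$ by $\exp\{(\log n)^\beta\}$ for every $\beta>0$ and large $n$. By part 3 of Theorem 2, $\sqrt n\,\mathcal R_n^*(\omega)\ge e$ for large $n$, so the exponent tends to zero. ∎

## Appendix B. Technical lemmas

### B.1. A covering lemma for the upper bounds

We use the anchors, the integer $k$ and the scales $Q_j$ of A.2.

**Lemma B.1.** *For almost every $A$, every $\eta\in(0,\rho)$, every $c_0\in(0,1)$ and all large $Q$, the following holds with $H=Q^{\rho-\eta}$. For all $\tau\in\mathbb R^k$ and $u^\circ\in\mathbb R^J$ with $u^\circ_{\mathcal B}\in\{0,1\}^b$, there are $v\in\mathbb Z^k$ and $u\in\mathbb R^J$ such that*
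$$
u_j\in\mathbb Z\ \ (j\in J\cap\mathcal P),\qquad u_{\mathcal B}=u^\circ_{\mathcal B},\qquad|u_j-u_j^\circ|\le c_0Q_j,\qquad|v+(A_J^\top u)_P-\tau|_\infty\le1/H.
$$

*Proof.* This is a metric transference argument of a standard kind (Cassels, 1957). Absorb the binary coordinates into $\tau$, and put $J_0=J\setminus\mathcal B$. This set has $p-k$ Poisson columns and $g'=g-r+k$ Gaussian columns. By (2),
$$
k-g'=r-g\ge1,\qquad\prod_{j\in J_0}Q_j=Q^{\rho(r-g)}.
$$
Let $\bar a_j=(a_j)_P$. Write $\|x\|_j$ for the distance from $x$ to $\mathbb Z$ if $j\in\mathcal P$, and for $|x|$ if $j\in\mathcal G$. It suffices to treat rational $\eta$. Put $\zeta=\eta/(4m)$.

Call $Q$ *bad* if some nonzero $w\in\mathbb Z^k$ with $|w|_\infty\le Q^{\rho-\eta/2}$ satisfies $\|\langle\bar a_j,w\rangle\|_j\le Q^\zeta/Q_j$ for every $j\in J_0$. Within a bounded set of matrices, this event has measure at most
$$
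CQ^{m\zeta-\rho(r-g)}\sum_{0<|w|_\infty\le Q^{\rho-\eta/2}}|w|^{-g'}\le CQ^{m\zeta-\eta(r-g)/2}\le CQ^{-\eta/4}.
$$
Enlarging the thresholds by constant factors gives the same bound for the existence of a bad value in $[Q,2Q]$. By Borel–Cantelli along powers of two, for almost every $A$, no large $Q$ is bad.

Take a smooth probability density $\varphi$ supported on $[-c_0,c_0]$. Let $du$ be counting measure in the Poisson coordinates and Lebesgue measure in the Gaussian ones. It suffices to prove the positivity of
$$
\Sigma=\int\sum_{v\in\mathbb Z^k}\prod_{l\le k}H\varphi\Big(H\big(v+\sum_{j\in J_0}u_j\bar a_j-\tau\big)_l\Big)\prod_{j\in J_0}\frac1{Q_j}\varphi\Big(\frac{u_j-u_j^\circ}{Q_j}\Big)du.
$$
Poisson summation in $v$ gives
$$
\Sigma=\sum_{w\in\mathbb Z^k}e^{-2\pi\mathrm i\langle w,\tau\rangle}\prod_l\widehat\varphi(w_l/H)\prod_{j\in J_0}\chi_j(\langle\bar a_j,w\rangle),
$$
where $\chi_j(x)=\int Q_j^{-1}\varphi((u_j-u_j^\circ)/Q_j)e^{2\pi\mathrm iu_jx}du_j$. Uniformly in $u^\circ$, we have $\chi_j(0)=1+o(1)$ and $|\chi_j(x)|\le C_s(1+Q_j\|x\|_j)^{-s}$ for every $s$. For discrete coordinates, this follows from another Poisson summation.

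The term $w=0$ is $1+o(1)$. The terms with $|w|_\infty>HQ^{\eta/2}$ sum to $o(1)$ by the rapid decay of $\widehat\varphi$. There are polynomially many remaining terms, and each is $O(Q^{-s\zeta})$ for every $s$ because $Q$ is not bad. Hence $\Sigma=1+o(1)$, uniformly in $\tau$ and $u^\circ$. ∎

### B.2. Interpolation lemmas for the lower bounds

**Lemma B.2.** *Fix $a>0$ and $d\ge1$. For each $N\ge1$, there is a probability density on $[-a,a]^d$ whose Laplace transform $\Phi$ satisfies $1\le\Phi(t)\le e^{a|t|_1}$ and has the following property. For every real polynomial $T$ of degree at most $N$ in each variable, $T\Phi$ is the Laplace transform of a function $\phi$ on $[-a,a]^d$, depending linearly on $T$, with*
$$
\|\phi\|_\infty\le C^N\sup_{t\in\mathbb C^d,\ |t|_\infty\le N}|T(t)|.
$$

*Proof.* Let $\varphi$ be the density of a sum of $N+1$ independent uniform variables on $[-a/(N+1),a/(N+1)]$. Differentiating separate convolution factors gives $\|\varphi^{(i)}\|_\infty\le((N+1)/a)^{i+1}$ for $i\le N$. Use the density $\varphi^{\otimes d}$. Its symmetry and support give the bounds on $\Phi$.

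The function $\phi=T(-\nabla)\varphi^{\otimes d}$ has Laplace transform $T\Phi$. By Cauchy's inequality, the coefficient in $T$ of a monomial of total degree $i$ is at most $N^{-i}$ times the displayed supremum. Summing over the monomials proves the bound. ∎

**Lemma B.3.** *Fix $a,c,C_0>0$ and integers $d,M\ge1$. Let $D\ge1$, and let $X_1,\dots,X_d\subset[-C_0D,C_0D]$ be $c$-separated. For any numbers $v_{t,i}$, indexed by $t\in\prod_lX_l$ and $0\le i<M$, there is a function $\phi$ on $[-a,a]^d$, linear in these numbers, such that*
$$
\int z_d^ie^{\langle t,z\rangle}\phi(z)\,dz=v_{t,i},\qquad\|\phi\|_\infty\le e^{CD}\max_{t,i}|v_{t,i}|.
$$

*Proof.* Let $\Lambda_{l,x}$ be the Lagrange polynomial of $x\in X_l$. It has degree $n_l=|X_l|-1\le CD$, and its denominator is at least $(c/2)^{n_l}n_l!$ in absolute value. On any complex disc centered at zero of radius $O(D)$, it is therefore bounded by $(CD)^{n_l}/n_l!\le e^{CD}$.

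Apply Lemma B.2 with $N=\lceil C_1D\rceil$, for large $C_1$, to
$$
T(s)=\sum_tU_t(s_d-t_d)\,\Lambda_{d,t_d}(s_d)^M\prod_{l<d}\Lambda_{l,t_l}(s_l),
$$
where each $U_t$ has degree less than $M$. The required conditions are $\partial_d^i(T\Phi)(t)=v_{t,i}$. Only the summand indexed by $t$ contributes to them. They form a triangular system of fixed size $M$ for the coefficients of $U_t$. Its diagonal entries are $i!\,\Phi(t)\ge1$, and all its entries are at most $e^{CD}$ in absolute value. The coefficients are thus at most $e^{CD}\max|v_{t,i}|$. The same bound, with a larger $C$, holds for $T$ on the polydisc in Lemma B.2. ∎

## Appendix C. Band-limited functions and polynomials

A function on $\mathbb R^k$ has *bandwidth* $\sigma$ if it equals $\int e^{\mathrm i\langle\xi,s\rangle}\mu(d\xi)$ for a finite complex measure $\mu$ on $[-\sigma,\sigma]^k$. Bandwidths add under multiplication, and $\operatorname{sinc}(\sigma s)$ has bandwidth $\sigma$.

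We use two classical facts (Boas, 1954). If an entire function $F$ of exponential type at most $\sigma$ is bounded by $M$ on $\mathbb R$, then $|F'|\le\sigma M$ on $\mathbb R$, and $|F(w)|\le Me^{\sigma|\operatorname{Im}w|}$ on $\mathbb C$. The first fact is Bernstein's inequality. For a function of bandwidth $\sigma$, it gives
$$
|F(s)-F(\tilde s)|\le k\sigma\|F\|_\infty|s-\tilde s|_\infty.\tag{C.1}
$$
If $k=1$ and $F$ is also even, the second fact gives
$$
\|F\|_\infty\le e^{\sigma R}\sup_{|s|\ge R}|F(s)|.\tag{C.2}
$$
Indeed, $w\mapsto F(\sqrt{w^2+R^2})$ is entire of type at most $\sigma$ and is bounded on $\mathbb R$ by the supremum on the right. For $|s|<R$, evaluate it at $w=\mathrm i\sqrt{R^2-s^2}$.

Finally, a polynomial $T$ of degree at most $N$ satisfies the Bernstein–Walsh bound $|T(x)|\le|x+\sqrt{x^2-1}|^N\sup_{[-1,1]}|T|$, with the branch of modulus at least one. In particular,
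$$
|T(x)|\le(2|x|+1)^N\sup_{[-1,1]}|T|,\qquad x\in\mathbb C.\tag{C.3}
$$

## References

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Chen, Y., X. Li, and S. Zhang (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. *Journal of the American Statistical Association* 115.

Collins, M., S. Dasgupta, and R. E. Schapire (2001). A generalization of principal component analysis to the exponential family. *NIPS* 14.

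Cui, C. and G. Xu (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Johnstone, I. M. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* 32.

Kenney, T., H. Gu, and T. Huang (2021). Poisson PCA: Poisson measurement error corrected PCA, with application to microbiome data. *Biometrics* 77.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27.

Lafond, J. (2015). Low rank matrix completion with exponential family noise. *COLT*.

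Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics* 11.

Matei, B. and Y. Meyer (2010). Simple quasicrystals are sets of stable sampling. *Complex Variables and Elliptic Equations* 55.

Sajama and A. Orlitsky (2004). Semi-parametric exponential family PCA. *NIPS* 17.

Srebro, N. and T. Jaakkola (2003). Linear dependent dimensionality reduction. *NIPS* 16, 145–152.

Stefanski, L. A. and R. J. Carroll (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74.

Teicher, H. (1967). Identifiability of mixtures of product measures. *Annals of Mathematical Statistics* 38.

Udell, M., C. Horn, R. Zadeh, and S. Boyd (2016). Generalized low rank models. *Foundations and Trends in Machine Learning* 9.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics* 28.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
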